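# The Non-Bayesian Restless Bandit with Finite Memory: a Case for Two Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who senses one of $N=2,3$ identical two-state Markov channels per slot should follow one of two simple rules, according to the sign of the channels' time correlation. Dai, Gai, Krishnamachari and Zhao learn the right rule with a meta-policy whose counters grow without bound. We ask how much such a meta-policy must remember.

If it may consult the slot number, four memory states give bounded regret for every positive transition matrix. Three states give sublinear regret but cannot avoid polynomial regret on weakly correlated channels. Two states force linear regret. With $m$ states, the worst-case regret over $n$ slots has order $n/(\ln n)^{m-2}$.

Without a clock, the best loss per slot decays as $\Gamma^{-m/2}$, where $\Gamma$ is the odds ratio of the transition matrix. One sequence of automata attains this rate for all matrices, and the minimax loss is asymptotic to $0.0696\ldots/m$.

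## 1. Introduction

In a restless multi-armed bandit, all arms evolve as Markov chains while a player observes and collects from only some of them. The problem is called non-Bayesian when the transition probabilities are unknown. A policy is then judged by its regret, the expected reward it loses against the best policy for the true model.

Dai et al. [1] consider problems in which a finite list of parameter-free policies always contains an optimal one. A meta-policy chooses from the list by watching the rewards. Their example is the sensing of two or three identical channels, where the list has two entries [2, 3], and their regret is nearly logarithmic.

The two listed policies are round robins that store almost nothing. The meta-policy stores sums and counts of unbounded precision, and other learning methods for such channels also keep running estimates [4, 5]. We ask how many memory states the choice between the two policies requires. We answer with and without a clock, both for a fixed matrix and in the worst case.

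Bandits with finite memory go back to Robbins [6]. The closest results we know concern independent observations.

- With a clock, Cover [7] and Koplowitz [8] studied when the error of a test can tend to zero. For two hypotheses the threshold is three states, and our two-state bound is its analogue. Bounded regret requires summable errors, and we show that this moves the threshold to four.
- Amplification by alternating conjunctions and disjunctions goes back to Ajtai [9]. Its limits at bounded width form the coin problem [10, 11]. Theorem 2 is obtained by reduction to that problem and its standard construction.
- Without a clock, Hellman and Cover [12, 13] solved the case of two known distributions. Our lower bound extends theirs using the Markov chain tree theorem, a tool we take from Leighton and Rivest [14].

Here the observations are dependent and controlled, and each hypothesis is a two-parameter family. The main contributions are the separation of three states from four, and the sharp clockless rate attained without knowledge of the parameters.

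## 2. A Finite-Memory Approach

An *$m$-state meta-policy* has a state $\sigma_t\in\{1,\dots,m\}$, with $\sigma_1$ fixed. After receiving the reward $y_t$, it draws the next state and the rule $u_t$ that will select the next arm. It is *clockless* if the law of $(\sigma_{t+1},u_t)$ depends only on $(\sigma_t,y_t)$. It is *clocked* if this law may also depend on $t$.

As in [1], the meta-policy sees only rewards. As in [7], a schedule that does not depend on the data is not counted as memory.

A small automaton cannot compute a statistic of $k$ observations. With a clock, however, it can check whether they spell a word fixed in advance. Suppose the schedule tries every word of a set $S$, one per block. The expected number of matches is then comparable to the probability of $S$, whatever the unknown parameters. In this way the automaton can run any test, at the cost of exponential time. That time causes no regret if it is spent following the right rule.

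## 3. The Channel Sensing Problem

There are $N\in\{2,3\}$ channels, numbered modulo $N$. They are independent stationary Markov chains on $\{0,1\}$ with a common matrix $P=(p_{ab})$ of positive entries. In slot $t$ the user senses channel $i_t$, and observes and earns its state $y_t$. In round-robin form [2], the two policies of [1] are

$$\text{rule 1: } i_{t+1}=i_t+1-y_t,\qquad \text{rule 2: } i_{t+1}=i_t+(-1)^t y_t .$$

For either value of $y_t$, one rule stays and the other leaves. A meta-policy can therefore also choose simply to stay.

Let $\lambda=p_{11}-p_{01}$. If $\lambda=0$ all policies are optimal, so assume $\lambda\ne0$. The *correct* rule is rule 1 if $\lambda>0$ and rule 2 otherwise. Using the other rule is a *mistake*, and $e_t(P)$ denotes its probability in slot $t$.

The regret $R(P,n)$ is measured against the best $n$-slot sensing policy that knows $P$. For a clockless meta-policy the whole system is a finite Markov chain, so the following limits exist:

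$$L(P)=\lim_n R(P,n)/n,\qquad \bar e(P)=\lim_n \frac1n\sum_{t\le n}e_t(P).$$

Write $\kappa$ for the smallest entry of $P$, and $\omega$ for the stationary probability of state 1. Let $\overline p_y$ and $\underline p_y$ be the larger and smaller of $p_{0y},p_{1y}$. Define

$$\Gamma=\exp\left|\ln\frac{p_{00}p_{11}}{p_{01}p_{10}}\right|,\qquad \gamma=\max_{y\in\{0,1\}}\frac{\ln(\overline p_y/\underline p_y)}{\ln(1/\overline p_y)} .$$

The *mirror* $\tilde P$ is $P$ with its rows exchanged. It has the same $\kappa,\Gamma,\gamma$ and the opposite correct rule. For symmetric channels ($p_{00}=p_{11}$), $\gamma\sim2|\lambda|/\ln2$ as $\lambda\to0$.

A channel's *belief* is its conditional probability of being in state 1. Put $\tau z=p_{01}+\lambda z$ and $I=[\underline p_1,\overline p_1]$. Given the history, the channels are independent. The channel just sensed has next belief $\tau y_t$, and each other channel has next belief $\tau z$ for some $z\in I$. This gives the following fact.

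**(B)** The channel just sensed has its belief at an endpoint of $I$. Every other belief lies in $I$, at least $\kappa|\lambda|$ from both endpoints and within $\lambda^2$ of $\omega$.

## 4. Sensing with Few Memory States

For a word $w\in\{0,1\}^k$, let $n_{ab}$ count its consecutive pairs $ab$. Let $S_k^1$ consist of the words with $n_{00}n_{11}>n_{01}n_{10}$, and let $S_k^2$ be its complement. State $D_j$ will mean that rule $j$ is currently held.

**Algorithm 1** (clocked and deterministic, with states $D_1$, $D_2$, Match and Miss). Start in $D_1$. For $k=4,6,8,\dots$, stage $k$ consists of a trial of rule 1 and then a trial of rule 2. The trial of rule $j$ runs as follows.

1. List every word of $S_k^j$ exactly $k^2$ times, and give each entry a block of $k$ slots.
2. State $D_{3-j}$ applies rule $3-j$ and does not change. The other states apply rule $j$.
3. At the start of the trial, $D_j$ becomes Match.
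4. Within a block, Match becomes Miss at the first disagreement with the listed word.
5. At the end of a block, Match becomes $D_j$ for the rest of the trial. Miss becomes Match, or $D_{3-j}$ if the block was the last.

Changes at a boundary are merged into the transition of the preceding slot. Thus a rule is abandoned only if none of the words supporting it is matched.

The *three-state variant* omits Miss. Its trial of rule $j$ lists every word of $S_k^{3-j}$ exactly $k$ times. At the start of each block, $D_j$ becomes Match. A disagreement returns Match to $D_j$, and a complete match sends it to $D_{3-j}$. Step 2 is unchanged.

**Algorithm 2** (clockless, $m\ge6$). Put $k=\lfloor m/2\rfloor-2$, $\delta=m^{-6}$, $\eta=\delta^{2m}$ and $\varepsilon=\delta^{4m}$. Besides $D_1,D_2$ there are $2k+2$ test states, in this order: $W_1$, then $k$ rungs of type 1, then $W_0$, then $k$ rungs of type 0.

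1. State $D_j$ applies rule $j$. Test states stay on the current channel.
2. State $D_1$ moves to $D_2$ with probability $\varepsilon\delta^{2k}$. State $D_2$ moves to $W_1$ with probability $\varepsilon$.
3. State $W_b$ advances on observing $b$. On the other symbol it moves to $D_1$ with probability $\eta$.
4. A rung of type $b$ advances with probability $\delta$ on observing $b$, and moves to $D_2$ on the other symbol. The last rung advances to $D_1$.

In all other cases the state is unchanged.

## 5. Regret Analysis

Positive constants $c,C$ may depend on $P$ unless stated otherwise. All lower bounds allow randomization.

**Theorem 1** (with a clock).

(a) *Algorithm 1 has $\sup_nR(P,n)<\infty$ for every $P$.*

(b) *The three-state variant has $R(P,n)=O(n^{1-c})$ for every $P$. Every three-state meta-policy satisfies*
$$R(P,n)+R(\tilde P,n)\ge c\,n^{1-\gamma}-C .$$
*This exponent is sharp to first order in $\gamma$: a three-state meta-policy tuned to $\{P,\tilde P\}$ and $n$ has regret $O(n^{1/(1+\gamma)}\ln^2n)$ on both matrices.*

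(c) *Every two-state meta-policy satisfies $R(P,n)+R(\tilde P,n)\ge cn-C$.*

**Theorem 2** (with a clock, worst case). *Fix $m\ge3$ and $0<\kappa_0<1/2$. For $m$-state meta-policies that know $n$, the minimax regret over matrices with $\kappa\ge\kappa_0$ is $\Theta\big(n/(\ln n)^{m-2}\big)$.*

**Theorem 3** (without a clock).

(a) *Every $m$-state meta-policy has $\max\{L(P),L(\tilde P)\}\ge c\,\Gamma^{-m/2}$. Algorithm 2 has $L(P)\le C\,\Gamma^{-m/2}$ for every $P$. The constants do not depend on $m$.*

(b) *Let $w_*=\max_{x>0}x/(1+e^x)=0.2784\ldots$ The infimum of $\sup_PL(P)$ over $m$-state meta-policies is $(w_*+o(1))/(4m)$, and Algorithm 2 attains it asymptotically.*

The proofs, given in the appendix, rest on three lemmas. The first converts mistakes into regret. It is a strict form of the exchange argument of [2, 3].

**Lemma 1.** *With $C$ depending only on a lower bound for $\kappa$,*
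$$\kappa|\lambda|(1-|\lambda|)\sum_{t<n}e_t(P)-C\le R(P,n)\le3|\lambda|\sum_{t<n}e_t(P)+C .$$

The second says that either rule reveals the sign of $\lambda$. Let $q_j$ be the law of $k$ observations made under rule $j$ from stationarity, starting in an odd slot.

**Lemma 2.** *Given any past, a block that starts in an odd slot and follows rule $j$ spells $w$ with probability between $\kappa^Nq_j(w)$ and $\kappa^{-N}q_j(w)$. If $j^*$ is the correct rule, then $q_j(S_k^{j^*})\ge1-Ce^{-ck}$ for $j=1,2$.*

The third limits what a small automaton can distinguish.

**Lemma 3.**

(i) *With a clock and two states, $e_t(P)+e_t(\tilde P)\ge\kappa^3/2$.*

(ii) *With a clock and three states, $e_t(P)+e_t(\tilde P)\ge c\,t^{-\gamma}$.*

(iii) *With no clock and $m$ states, $\max\{\bar e(P),\bar e(\tilde P)\}\ge1/(1+\Gamma^{m/2})$.*

**Remark.** The bounds on mistakes hold for every $N\ge2$, since only Lemma 1 uses $N\le3$. The constant in Theorem 1(a) is very large for weakly correlated channels. Theorem 2 shows that such nonuniformity is unavoidable for any fixed number of states.

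## 6. Appendix

### Proof of Lemma 1

Take $N=3$. List the channels as $(i_t,i_t+1,i_t+2)$ if $\lambda>0$, and as $(i_t,\,i_t-(-1)^t,\,i_t+(-1)^t)$ if $\lambda<0$. Under the correct rule, the listed states form a homogeneous Markov chain whose transition probabilities are at least $\kappa^3$. Let $g$ be its average reward. Its Poisson equation has a solution $h$ of span at most $\kappa^{-3}$.

Extend $h$ multilinearly to $[0,1]^3$. Then $g+h(z_1,z_2,z_3)$ equals

$$\begin{aligned}
&z_1+z_1h(p_{11},\tau z_2,\tau z_3)+(1-z_1)h(\tau z_2,\tau z_3,p_{01})&&(\lambda>0),\\
&z_1+z_1h(\tau z_3,\tau z_2,p_{11})+(1-z_1)h(p_{01},\tau z_3,\tau z_2)&&(\lambda<0).
\end{aligned}\tag{1}$$

Put $A(z)=h(1,0,z)-h(0,1,z)$ and $B(z)=h(z,1,0)-h(z,0,1)$. By multilinearity, $h(x,y,z)-h(y,x,z)=(x-y)A(z)$, and similarly for $B$ and the last two coordinates. Equation (1) gives

$$\begin{aligned}
A(z)&=1-\lambda zB(p_{11}),&B(z)&=\lambda\,[zB(p_{11})+(1-z)A(p_{01})]&&(\lambda>0),\\
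A(z)&=1-|\lambda|zA(p_{11}),&B(z)&=|\lambda|\,[zA(p_{11})+(1-z)B(p_{01})]&&(\lambda<0).
\end{aligned}$$

In the first case $B(p_{11})=bA(p_{01})$, where $b=\lambda p_{10}/(1-\lambda p_{11})\in[0,1]$, and $A(p_{01})=1/(1+\lambda p_{01}b)$. In the second case $A(p_{11})=1/(1+|\lambda|p_{11})$ and $B(p_{01})=|\lambda|p_{01}A(p_{11})/(1-|\lambda|p_{00})$. Hence in both cases

$$1-|\lambda|\le A\le1,\qquad0\le B\le1 .$$

Let $H(z)$ be $h$ evaluated at the decreasing rearrangement of $z$. Suppose any policy senses a channel of belief $z_1$, the other beliefs being $z_2\ge z_3$. The arguments of $h$ in (1) are then decreasing. So the expected reward plus the expected next value of $H$ is $g+H(z)-\Delta$, where

$$\Delta=H(z)-h(z_1,z_2,z_3)\ge(1-|\lambda|)\big(\max_iz_i-z_1\big).$$

Summing over slots, the policy earns $ng-\sum_tE\Delta_t+O(\kappa^{-3})$. The correct rule earns $ng+O(\kappa^{-3})$, so this is also the optimal value. By (B), a mistake selects a belief at least $\kappa|\lambda|$ below the largest. This proves the lower bound.

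For the upper bound, track $h$ at the beliefs listed as in the first paragraph. A correct step satisfies (1). A mistake only permutes the next list, by at most three adjacent exchanges. Each exchange changes $h$ by at most $|\lambda|$, because all beliefs lie in $I$. Summing gives the claim.

For $N=2$, delete the coordinate $z_3$. Then $A=1$, and the same argument applies. ∎

### Proof of Lemma 2

Given any past, each configuration of the channels at the start of the block has probability in $[\kappa^N,1]$. The same holds in stationarity. The starting channel is irrelevant by symmetry, so the first claim follows.

Let $\lambda>0$. By (B), for either rule there is a number $z$ such that the next observation is 1 with conditional probability at least $z+\kappa\lambda/2$ after a 1, and at most $z-\kappa\lambda/2$ after a 0. Each symbol always has conditional probability at least $\kappa$.

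By Azuma's inequality, except with probability $Ce^{-ck}$, each symbol occurs at least $\kappa(k-1)/2$ times among the first $k-1$ observations and

$$\frac{n_{11}}{n_{10}+n_{11}}>z>\frac{n_{01}}{n_{00}+n_{01}} .$$

This implies $n_{00}n_{11}>n_{01}n_{10}$. For $\lambda<0$ the comparisons are reversed. ∎

### Proof of Lemma 3

Let $\alpha_t(\sigma)$ and $\beta_t(\sigma)$ be the probabilities of $\sigma_t=\sigma$ under $P$ and $\tilde P$. They vanish together. Given $\sigma_t=\sigma$, let $p$ and $\tilde p$ be the two probabilities of a symbol $y$. By (B), both lie in $[\underline p_y,\overline p_y]$. We use nothing else about the channels.

Put $O_t=\sum_\sigma\min\{\alpha_t(\sigma),\beta_t(\sigma)\}$. Each rule is a mistake under exactly one of the two matrices, so

$$e_t(P)+e_t(\tilde P)\ge\sum_{\sigma,y}\min\{p\alpha_t(\sigma),\tilde p\beta_t(\sigma)\}\ge\kappa O_t .\tag{2}$$

**(i)** The middle sum in (2) is also at most $O_{t+1}$. Hence $O_{t+1}\ge\kappa O_t$.

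Suppose $O_t<\kappa/2$. Then a state with $\alpha_t\ge1/2$ has $\beta_t<\kappa\alpha_t$, and a state with $\beta_t\ge1/2$ has $\alpha_t<\kappa\beta_t$. These are the two states. No symbol can reverse either comparison of masses, so the middle sum equals $O_t$, and $O_{t+1}\ge O_t$. Since $O_1=1$, we get $O_t\ge\kappa^2/2$ for all $t$. Now apply (2).

**(ii)** Put $r=1/\gamma$ and

$$\varphi(\alpha,\beta)=(\alpha^{-r}+\beta^{-r})^{-1/r},\qquad\Phi_t=\sum_\sigma\varphi(\alpha_t(\sigma),\beta_t(\sigma)),$$

with $\varphi=0$ on the axes. The function $\varphi$ is concave and homogeneous of degree one, hence superadditive. It lies between $2^{-\gamma}\min\{\alpha,\beta\}$ and $\min\{\alpha,\beta\}$. Moreover,

$$\beta-\varphi(\alpha,\beta)=\beta F\big((\beta/\alpha)^r\big),\qquad F(v)=1-(1+v)^{-\gamma}.\tag{3}$$

Here $F$ is increasing and concave, with $F(0)=0$ and $F(v)\le\gamma v$.

Replacing $(\alpha,\beta)$ by $(p\alpha,\tilde p\beta)$ multiplies (3) by at most $\tilde p\max\{1,(\tilde p/p)^r\}$. This factor is at most 1 by the definition of $\gamma$. The same holds with the coordinates exchanged. Rearranging the two inequalities gives

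$$\varphi(p\alpha,\tilde p\beta)+\min\{(1-p)\alpha,(1-\tilde p)\beta\}\ge\varphi(\alpha,\beta).\tag{4}$$

We claim that

$$\Phi_t\le\Phi_{t+1}+C\,\Phi_{t+1}^{1+r}.\tag{5}$$

Choose states $a,b$ with $\alpha_{t+1}(a)\ge1/3$ and $\beta_{t+1}(b)\ge1/3$. If $a=b$, then $\Phi_{t+1}\ge2^{-\gamma}/3$, and (5) holds for large $C$ because $\Phi_t\le1$. Otherwise let $s$ be the third state, and set

$$V=\beta_{t+1}(a)+\alpha_{t+1}(b)+\varphi(\alpha_{t+1}(s),\beta_{t+1}(s)).$$

Since $\alpha_{t+1}(a)\ge1/3$, we have $\beta_{t+1}(a)\le3\min\{\alpha_{t+1}(a),\beta_{t+1}(a)\}\le C\Phi_{t+1}$. By (3), $\beta_{t+1}(a)$ exceeds the $\varphi$-value of $a$ by at most $C\Phi_{t+1}^{1+r}$. The same reasoning applies to $b$. Therefore $V\le\Phi_{t+1}+C\Phi_{t+1}^{1+r}$.

By superadditivity, $V\ge\sum_\sigma V_\sigma$, where $V_\sigma$ is the same expression formed from only the mass that was in $\sigma$ at time $t$. We show that $V_\sigma\ge\varphi(\alpha_t(\sigma),\beta_t(\sigma))$. As $V_\sigma$ is concave in the automaton's transition probabilities, it suffices to check deterministic transitions.

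- If both symbols lead to $s$, there is equality.
- If exactly one does, use (4).
- If neither does, first bound one symbol's contribution from below by its $\varphi$-value, and then use (4).

Thus $V\ge\Phi_t$, which proves (5).

If $\Phi_{t+1}\le\Phi_t$, then (5) gives

$$\Phi_{t+1}^{-r}\le\Phi_t^{-r}(1+C\Phi_t^r)^r\le\Phi_t^{-r}+C'.$$

The resulting bound is trivial if $\Phi_{t+1}>\Phi_t$. Hence $O_t\ge\Phi_t\ge c\,t^{-\gamma}$, and (2) completes the proof.

**(iii)** Let $T(\sigma'\mid\sigma,y)$ be the automaton's transition law. For $0<d<1$ define

$$\mu(\sigma,y)=(1-d)\sum_{t\ge1}d^{t-1}\Pr(\sigma_t=\sigma,y_t=y)=\mu(\sigma)\,p_\sigma(y).$$

Discard unreachable states. Again $p_\sigma(y)\in[\underline p_y,\overline p_y]$. The marginal $\mu(\sigma)$ is the stationary law of the irreducible kernel

$$K(\sigma,\sigma')=\sum_yp_\sigma(y)\big[(1-d)\mathbf 1\{\sigma'=\sigma_1\}+d\,T(\sigma'\mid\sigma,y)\big].$$

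Use tildes for the same objects under $\tilde P$. Let $l_\sigma\le l'_\sigma$ be the two ratios $p_\sigma(y)/\tilde p_\sigma(y)$. Then $l'_\sigma/l_\sigma\le\Gamma$, and every nonzero entry in row $\sigma$ satisfies $K/\tilde K\in[l_\sigma,l'_\sigma]$.

The tree theorem states that $\mu(\sigma)$ is proportional to the total weight of the spanning trees directed toward $\sigma$, where a tree's weight is the product of its entries of $K$. Such a tree takes one entry from every row except row $\sigma$. The factor $p_\sigma(y)$ in $\mu(\sigma,y)$ accounts for that last row. Hence all ratios $\mu(\sigma,y)/\tilde\mu(\sigma,y)$ lie in one interval $[v,v\Gamma^m]$.

The discounted mistake frequencies $e,\tilde e$ therefore satisfy $1-e\le v\Gamma^m\tilde e$ and $e\ge v(1-\tilde e)$. Thus $(1-e)(1-\tilde e)\le\Gamma^me\tilde e$, and $\max\{e,\tilde e\}\ge1/(1+\Gamma^{m/2})$. Let $d\to1$. ∎

### Proof of Theorem 1

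The lower bounds follow from Lemmas 1 and 3.

*Four states.* By Lemma 2, the correct rule $j$ is abandoned in its stage-$k$ trial with probability at most

$$\prod_{w\in S_k^j}\big(1-\kappa^Nq_j(w)\big)^{k^2}\le Ce^{-ck^2}.$$

The wrong rule $j$ survives its trial with probability at most $k^2\kappa^{-N}q_j(S_k^j)\le Ce^{-ck}$.

Let $f_k$ be the probability of holding the wrong rule at the start of stage $k$. Then

$$f_{k+2}\le Ce^{-ck}f_k+Ce^{-ck^2},$$

so $f_k=O(8^{-k})$ by induction. Stage $k$ has $k^32^k$ slots and contains a mistake with probability at most $f_k+Ce^{-ck^2}$. The expected total number of mistakes is therefore finite, and Lemma 1 gives (a).

*Three states.* The wrong rule now survives its trial with probability at most $Ce^{-ck}$, by the same product bound. The correct rule is abandoned with probability at most $Cke^{-ck}$, by the union bound. Hence stage $k$, of length $k^22^k$, contains a mistake with probability $O(e^{-c'k})$. Only stages with $k\le\log_2n+4$ begin by slot $n$. Summing gives $O(n^{1-c''})$.

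*A known pair and horizon.* Let the symbol $y$ attain $\gamma$, so that $\underline p_y=\overline p_y^{\,1+\gamma}$. Take the least $k$ with $\overline p_y^{\,k}\le n^{-1/(1+\gamma)}$. Stay on one channel for $M=\lceil\kappa^{-1}\overline p_y^{\,-k}\ln n\rceil$ blocks of $k+1$ slots. Three states suffice to record whether some block consists entirely of $y$.

Given the past, a block does so with probability at least $\kappa\overline p_y^{\,k}$ under one matrix, and at most $\underline p_y^{\,k}\le1/n$ under the other. Commit to the rule indicated by the outcome. It is wrong with probability at most $M/n$. The expected number of mistakes is thus at most $(k+2)M=O(n^{1/(1+\gamma)}\ln^2n)$. ∎

### Proof of Theorem 2

Here constants depend only on $m$ and $\kappa_0$, and $n$ is large.

*Lower bound.* We use Steinberger's theorem [11]. For fixed $m$ there is $c_m>0$ with the following property. For every read-once branching program of width $m$ and length at most $n$, the acceptance probabilities on fair bits and on independent bits of mean $1/2+b$ differ by at most $1/4$ whenever $|b|\le c_m/(\ln n)^{m-2}$.

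Take a symmetric $P$ with $\lambda=c_m/(\ln n)^{m-2}$. Under either $P$ or $\tilde P$, the probability of $u_t=1$ is unchanged if each observation $y_s$ is replaced by a fresh bit with the same conditional mean given $\sigma_s$. These means lie in $[(1-\lambda)/2,(1+\lambda)/2]$. The probability is affine in each mean, so its extreme values occur when all means are endpoints.

At each pair $(s,\sigma)$ that uses the lower endpoint, exchange the roles of 0 and 1. This gives a width-$m$ program reading independent bits of mean $(1+\lambda)/2$, with unchanged behavior on fair bits. It is a mixture of deterministic programs.

Steinberger's theorem now shows that $\Pr(u_t=1)$ differs by at most $1/2$ between $P$ and $\tilde P$. So $e_t(P)+e_t(\tilde P)\ge1/2$ for all $t\le n$, and Lemma 1 gives the lower bound.

*Upper bound.* By Lemma 1 we need only consider $|\lambda|\ge(\ln n)^{-m}$. Put $k=\lfloor(\log_2n)/(4m)\rfloor$, $\theta=2^{-k}$ and $\ell=\ln(1/\theta)$.

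A *probe* with schedule $s\in\{1,2\}^k$ first stays for about $\ln^2n$ slots, with its total length made even. It then applies rules $s_1,\dots,s_k$. It *passes* if every use of rule 1 is followed by a 1 and every use of rule 2 by a 0. Because of the waiting periods, we may treat the probes as independent and started in stationarity, at a total variation cost of $o(1/n)$.

Let $z_j$ be the belief of the channel that rule $j$ would select. Summed over the two choices of $s_i$, the conditional probability of passing step $i$ is $1+z_1-z_2$. By (B), $z_1-z_2$ has the sign of $\lambda$ and magnitude at least $\kappa|\lambda|$. Hence the sum of the passing probabilities over all schedules is at least $(1+\kappa|\lambda|)^k$ if $\lambda>0$, and at most $(1-\kappa|\lambda|)^k$ if $\lambda<0$.

Run each schedule once, and keep each pass independently with probability $\theta$. Let $E_1$ be the event that some pass is kept. For $i\ge1$, let $E_{i+1}$ be the event that $E_i$ occurs in none of $\lceil\ell/\theta\rceil$ repetitions. Set

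$$x_1=\kappa|\lambda|k/4,\qquad x_{i+1}=\tfrac{\ell}{2}\min\{x_i,1\}.$$

We claim that $\Pr(E_i)\ge\theta e^{x_i}$ when $(-1)^{i-1}\lambda>0$, and $\Pr(E_i)\le\theta e^{-x_i}$ otherwise.

For $i=1$ this follows from the bounds above, since a union of independent events with total probability $v$ has probability between $1-e^{-v}$ and $v$. The induction step follows from

$$(1-\theta e^x)^{\lceil\ell/\theta\rceil}\le\theta e^{-\ell x},\qquad(1-\theta e^{-x})^{\lceil\ell/\theta\rceil}\ge\theta e^{\ell(1-e^{-x})-O(\ell\theta)} .$$

The error terms are negligible because $\theta$ is polynomially small in $n$, while every $x_i\ge c(\ln n)^{-m}$.

Consequently $x_{m-2}\ge c\min\{|\lambda|\ell^{m-2},\ell\}$. Repeat $E_{m-2}$ exactly $1/\theta$ times, and commit to a rule according to whether it ever occurs. The rule is wrong with probability at most $e^{-x_{m-2}}+o(1/n)$. The whole test takes fewer than $\sqrt n$ slots.

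Three states decide whether any probe in a series is kept, which covers $E_1$ and $E_2$. Each further level of repetition needs one more absorbing state. The final decision has the form of level $m-1$, so $m$ states suffice. By Lemma 1, the regret is

$$O\big(\sqrt n+n|\lambda|e^{-x_{m-2}}\big)=O(n/\ell^{m-2}).\qquad∎$$

### Proof of Theorem 3

**(a)** The lower bound follows from Lemmas 1 and 3(iii).

For Algorithm 2, put $o_1=p_{10}/p_{11}$ and $o_0=p_{01}/p_{00}$. A rung of type $b$ is entered just after observing $b$, and the channel does not change. It is therefore passed with probability exactly $s_b=\delta/(\delta+o_b)$.

Given any past, a test ends in $D_1$ with probability between

$$(s_0s_1)^k\quad\text{and}\quad(s_0s_1)^k+\eta\,(1/p_{01}+1/p_{10}).$$

Its expected length is at most $2/\eta+2k/\delta\le3/\eta$. The test states thus occupy a fraction at most $3\varepsilon/\eta=3\delta^{2m}$ of the time.

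Let $\mu_j$ be the long-run frequency of $D_j$. Balancing entries to and exits from $D_1$ shows that $\delta^{2k}\mu_1/\mu_2$ lies between the two displayed bounds.

If $\lambda>0$, then $o_0o_1=1/\Gamma$ and $o_0,o_1\le1/\lambda$. If $\lambda<0$, then $o_0o_1=\Gamma$ and $p_{01},p_{10}\ge|\lambda|$. Let $\rho$ be the frequency of the wrong decision state divided by that of the correct one. In both cases

$$\rho\le\Big(\frac1\Gamma+\frac{3\delta}{|\lambda|}\Big)^k+\frac{2\delta^m}{|\lambda|},\qquad\bar e(P)\le\frac{\rho}{1+\rho}+3\delta^{2m}.\tag{6}$$

For fixed $P$, this gives $\bar e(P)=O(\Gamma^{-m/2})$. Lemma 1 gives $L(P)\le3|\lambda|\bar e(P)$.

**(b)** By (B), the next expected reward is $\omega+\lambda(y_t-\omega)$ on staying and $\omega+O(\lambda^2)$ on leaving. The correct rule stays exactly when $\lambda(y_t-\omega)>0$. Also $\Pr(y_t=1)=\omega+O(|\lambda|)$ under every policy. Comparing with the correct rule, we obtain

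$$L(P)=|\lambda|\,\lim_n\frac1n\sum_{t\le n}E\big[|y_t-\omega|\,\mathbf 1\{\text{mistake at }t\}\big]+O(\lambda^2),\tag{7}$$

where the implied constant is absolute.

For the lower bound, let $x$ attain $w_*$, and take a symmetric $P$ with $\lambda=x/(2m)$. Then $|y_t-\omega|=1/2$ and $\Gamma^{m/2}\to e^x$. By (7) and Lemma 3(iii), one of $P,\tilde P$ has loss at least $(w_*-o(1))/(4m)$.

For the upper bound, consider Algorithm 2. If $|\lambda|\le m^{-2}$, then $L(P)\le3m^{-2}$. Otherwise, note that $\ln\Gamma\ge4|\lambda|$, because $\ln(z/(1-z))$ has slope at least 4. So (6) gives $\rho\le e^{-4k|\lambda|}+O(m^{-3})$, uniformly in $P$. For $|\lambda|\ge m^{-2/3}$, this already yields $L(P)=o(1/m)$.

In the remaining range $\lambda^2=o(1/m)$. In a decision state the rule is fixed before $y_t$ is seen, and

$$E\big[|y_t-\omega|\mid\sigma_t\big]\le2\omega(1-\omega)+|\lambda|\le\tfrac12+|\lambda| .$$

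Equations (6) and (7) then give, uniformly in $P$,

$$L(P)\le\frac{|\lambda|/2}{1+e^{4k|\lambda|}}+o(1/m)\le\frac{w_*}{8k}+o(1/m)=\frac{w_*+o(1)}{4m}.\qquad∎$$
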